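# Exact distribution-free confidence sets for the photon transfer conversion gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The photon transfer relation holds for any distribution of dark noise, yet the uncertainty of the conversion gain is usually analysed in a normal model. We ask whether a confidence set for the gain can have exact coverage for every dark-noise distribution and illumination level while agreeing asymptotically with the usual large-sample set. For infinitely divisible photon signals with exponential moments, we prove that this is possible if and only if the signal is not symmetric about its mean. It is therefore possible for Poisson signals. Under the customary normal approximation to the signal, every exact set covers each false gain as often as the true one whenever the dark noise has a density. In the Poisson case we also show that exact tests can detect every violation of the photon transfer relation precisely when there are at least three dark and three illuminated frames.

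**Contents.** 1 Introduction · 2 Bounded Unbiased Estimators of Zero · 3 Exact Confidence Sets for the Conversion Gain · 4 Conclusions · 5 Appendix

# Chapter 1. Introduction

Photon transfer calibrates an image sensor from its own noise. A pixel with conversion gain $g$ that collects $N$ electrons reports $D+N/g$ digital numbers, where $D$ is the dark noise. Since $N$ is Poisson, illumination raises the output mean by $\mu_{\mathrm p}$ and the variance by $\sigma_{\mathrm p}^2$, where
$$g=\mu_{\mathrm p}/\sigma_{\mathrm p}^2. \tag{1}$$
From $n_1$ illuminated frames $X_i$ and $n_2$ dark frames $Y_j$ one forms the estimator
$$G=\frac{\bar X-\bar Y}{\hat X-\hat Y}=\frac{\bar P}{\hat P},$$
in which bars denote sample means and hats denote sample variances.

Hendrickson [1] notes that an attraction of $G$ is its freedom from distributional assumptions. He then takes both $D$ and $N$ to be normal, replaces $1/\hat P$ by an estimator $\mathscr T_\nu$, and finds exact confidence intervals for the relative bias and coefficient of variation of $\mathscr T_\nu$. This suggests a question about $g$ itself. *Is there a confidence set for the gain that is exact, assumes nothing about the dark noise, and is as informative as $G$?*

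Here "exact" means coverage equal to $1-\alpha$, with randomization allowed. The obstacle is that an exact test is a bounded function with known mean. The statistic $\bar P-g\hat P$ has known mean but is unbounded, and truncating it creates a bias that depends on the unknown law of $D$.

The answer depends on a feature that the normal approximation discards, namely the asymmetry of the photon signal. For a Poisson signal the desired set exists. For a normal signal, exactness destroys all information about $g$, even if the dark noise is known to be normal up to an arbitrarily small bounded perturbation.

The rest of this chapter collects tools and reviews earlier work. Chapter 2 studies bounded functions whose mean is zero for every dark noise, giving an obstruction (Section 2.1) and a construction (Section 2.2). Chapter 3 applies these to symmetric signals (Theorem 2) and to the required number of frames (Theorem 3). It then builds the confidence set (Theorems 4 and 5) and states the resulting dichotomy (Corollary 1).

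## 1.1 Mathematical preliminaries

Let $\mathfrak M$ be the algebra of functions $q(t)=\int e^{it\cdot v}\nu(dv)$ on $\mathbb R^d$, where $\nu$ is a complex measure with finite absolute moments of all orders. Let $\|q\|$ be the total variation of $\nu$. For bounded measurable $u$ put
$$q[u](w)=\int u(w+v)\,\nu(dv).$$
Identities between such functions are understood almost everywhere. We have $\|q[u]\|_\infty\le\|q\|\,\|u\|_\infty$, and the distributional Fourier transform of $q[u]$ is $q\hat u$. Thus $q[u]=0$ implies $\operatorname{supp}\hat u\subset\{q=0\}$. Also $q[u]=u$ whenever $q=1$ on a neighborhood of $\operatorname{supp}\hat u$.

Fix $\kappa\in C_c^\infty(-1,1)$ equal to one near zero, and write $\kappa(r)=\int e^{irv}\check\kappa(v)\,dv$. For $R\ge1$ define
$$\kappa_R(r)=\kappa(Rr),\qquad \tilde\kappa_R(r)=\sum_{j\in\mathbb Z}\kappa_R(r-2\pi j)=\sum_{j\in\mathbb Z}R^{-1}\check\kappa(j/R)e^{ijr}.$$
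Because $\check\kappa$ is a Schwartz function, both families are bounded in norm. For fixed real $c$, the mean value theorem gives
$$\|(e^{icr}-1)\kappa_R\|=O(1/R),\qquad \|(e^{ir}-1)\tilde\kappa_R\|=O(1/R). \tag{2}$$
Substituting a real affine function of $t$ for $r$ does not increase these norms.

We also need a standard form of stationary phase.

**Lemma 1.** *Let $\varphi(\xi,\omega)$ be smooth and real for $\xi$ near $\xi_0$ and $\omega$ in a unit sphere. Suppose that at each $(\xi_0,\omega)$ either the $\xi$-gradient is nonzero or the $\xi$-Hessian has rank at least two. Then for every smooth $a$ supported sufficiently near $\xi_0$,*
$$\sup_\omega\Big|\int a(\xi)e^{iR\varphi(\xi,\omega)}d\xi\Big|=O(1/R).$$

*Proof.* Near an $\omega$ with nonzero gradient, integrate by parts [2, Thm. 7.7.1]. Near any other $\omega$, choose two linear coordinates in which the Hessian is nonsingular. Apply stationary phase in these two, with the remaining variables as parameters [2, Thm. 7.7.6]. Finitely many such neighborhoods cover the sphere. ∎

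## 1.2 Previous work

The statistical study of gain estimators goes back to Beecken and Fossum [3]. Hendrickson, Haefner and Preece [4] unify the results on moments and sample sizes under normal noise. Likelihood methods [5] keep the Poisson signal but assume normal read noise. We know of no earlier treatment of exact confidence sets for $g$ with unspecified dark noise.

Wijsman [6] constructed exact tests of polynomial hypotheses in exponential families, and his method applies to the fully normal model of [1]. Hoeffding [7] showed that an unbounded moment constraint need not give any bounded symmetric unbiased estimator of zero. Mattner [8] studied bounded completeness of location families through Fourier analysis.

Our arguments adapt two classical ideas from spectral synthesis. Section 2.1 uses Ditkin-type cutoffs around subgroups [9, Ch. 7]. Section 2.2 follows Schwartz's observation [10] that a derivative of a measure on a curved surface can have a bounded Fourier transform.

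For the mean of a *bounded* variable, Martinez-Taboada and Ramdas [11] give valid intervals of asymptotically Gaussian width. Orabona [12], building on the leave-one-out method of Zhu and Duchi [13], gives randomized intervals with exact coverage. Lemma 7 is a variant of that device, proved with Stein's equation [14], and we do not claim its principle as new. Our contribution is to determine when gain estimation can be reduced to a bounded mean without first-order loss.

# Chapter 2. Bounded Unbiased Estimators of Zero

In this chapter all quantities are measured in electrons, so that $g=1$.

**Definition 1 (Signal family).** A *signal family* consists of random variables $N_H$, $H>0$, with
$$\mathsf Ee^{itN_H}=e^{H\lambda(t)},\qquad \mathsf EN_H=\mathsf{Var}\,N_H=H,$$
whose moment generating functions are finite near zero. It is *symmetric* if $N_H-H$ has a symmetric law, that is, if $\Im\lambda(t)=t$. Otherwise it is *asymmetric*.

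The function $\lambda$ is real-analytic, and $\lambda(t)=it-t^2/2+O(t^3)$. The Poisson family, $\lambda=e^{it}-1$, is asymmetric. So are rescaled compound Poisson signals with positive jumps, which model electron multiplication. The normal family, $\lambda=it-t^2/2$, is symmetric.

## 2.1 A transfer lemma

Let $\mathcal A$ be a collection of subsets of $\{1,\dots,d\}$, and put $\lambda_S(t)=\sum_{j\in S}\lambda(t_j)$. The operator $e^{H\lambda_S}[\,\cdot\,]$ averages over independent signals added to the coordinates in $S$.

**Definition 2.** Elements $q_S\in\mathfrak M$, $S\in\mathcal A$, are *compatible* if for every pair $S\ne S'$ there is a norm-bounded sequence $K_R\in\mathfrak M$ such that each $K_R$ equals one on a neighborhood of $\{\lambda_S=\lambda_{S'}\}$ and $\|(q_S-q_{S'})K_R\|\to0$.

**Lemma 2.** *Let the $u_S$ be bounded and the $q_S$ compatible. If $\sum_Se^{H\lambda_S}[u_S]=0$ for all $H>0$, then $\sum_S(q_Se^{H\lambda_S})[u_S]=0$ for all $H>0$.*

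*Proof.* We use induction on $|\mathcal A|$, the case of one set being clear. Fix $H$ and put $T=\sum_S(q_Se^{H\lambda_S})[u_S]$.

For $S_0\in\mathcal A$ and $r>0$, the functions $u'_S=(e^{r\lambda_S}-e^{r\lambda_{S_0}})[u_S]$ also satisfy the hypothesis, and $u'_{S_0}=0$. The induction hypothesis for $\mathcal A\setminus\{S_0\}$ gives
$$\sum_S(q_Se^{(H+r)\lambda_S})[u_S]=e^{r\lambda_{S_0}}[T].$$
The left side does not depend on $S_0$. Hence $(e^{r\lambda_S}-e^{r\lambda_{S'}})[T]=0$ for all $S,S'$ and all $r>0$. It follows that $\operatorname{supp}\hat T\subset\{\lambda_S=\lambda_{S'}\}$ for every pair.

Let $K_R$ now be the product of the cutoffs over all pairs. Then $K_R[T]=T$. Using the hypothesis once more,
$$T=\sum_S\big((q_S-q_{S_0})K_R\,e^{H\lambda_S}\big)[u_S].$$
The right side tends to zero in $L^\infty$, so $T=0$. ∎

**Lemma 3.** *The following families are compatible.*

1. *For a symmetric signal family, $q_S=\exp(ic\sum_{j\in S}t_j)$ with $c\in\mathbb R$.*
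2. *For the Poisson family, $q_S=\exp(c\bar\lambda_S)$ with $c>0$, provided all sets in $\mathcal A$ have the same size and $|S\setminus S'|\le2$ for every pair.*

*Proof.* (1) The equation $\lambda_S=\lambda_{S'}$ forces the linear form $\ell(t)=\sum_St_j-\sum_{S'}t_j$ to vanish. Take $K_R=\kappa_R(\ell(t))$ and use (2).

(2) We have
$$q_S-q_{S'}=(\bar\lambda_S-\bar\lambda_{S'})\int_0^ce^{r\bar\lambda_S+(c-r)\bar\lambda_{S'}}dr,$$
and the integral has norm at most $c$. So it suffices to arrange that $\|(\bar\lambda_S-\bar\lambda_{S'})K_R\|\to0$. If $S\setminus S'=\{1\}$ and $S'\setminus S=\{2\}$, take $K_R=\tilde\kappa_R(t_1-t_2)$.

Otherwise relabel so that the two differences are $\{1,2\}$ and $\{3,4\}$. The equation $\lambda_S=\lambda_{S'}$ reads
$$e^{it_1}+e^{it_2}=e^{it_3}+e^{it_4}.$$
Two unit vectors are determined up to order by their sum, unless that sum is zero. So near each solution one of the following equals one:
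$$\begin{aligned}K^{(1)}&=\tilde\kappa_R(t_1-t_3)\,\tilde\kappa_R(t_2-t_4),\\ K^{(2)}&=\tilde\kappa_R(t_1-t_4)\,\tilde\kappa_R(t_2-t_3),\\ K^{(3)}&=\tilde\kappa_R(t_1-t_2-\pi)\,\tilde\kappa_R(t_3-t_4-\pi).\end{aligned}$$
In each case $\bar\lambda_S-\bar\lambda_{S'}$ is a sum of two terms $\pm e^{-it_j}(e^{ir}-1)$, where $r$ is one of the two displayed arguments. By (2), $\|(\bar\lambda_S-\bar\lambda_{S'})K^{(l)}\|\to0$. Take $K_R=1-\prod_l(1-K^{(l)})$. ∎

## 2.2 The kernel $\psi_\epsilon$

For $w=(x,y)\in\mathbb R^3\times\mathbb R^3$ define
$$\chi_0(x)=\tfrac12(x_1+x_2)-\tfrac12(x_1-x_2)^2,\qquad \psi_0(x,y)=\chi_0(x)-\chi_0(y).$$
Averaging $\psi_0$ over ordered triples of distinct illuminated and dark frames gives $\bar P-\hat P$. We shall approximate $\psi_0$ by bounded kernels whose mean is still exactly zero.

For $t\in\mathbb R^3$ near the origin with $t_1\ne t_2$, put $\Lambda(t)=\sum_j\lambda(t_j)$, $\rho_j=i/\lambda'(t_j)$, and
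$$J_t(x)=(\rho_1x_1-\rho_2x_2)e^{it\cdot x},\qquad \chi_t(x)=\frac{i\,\{J_t(x_1,x_2,x_3)+J_t(x_2,x_1,x_3)\}}{2(t_1-t_2)}.$$

**Lemma 4.** *If $\mathbf N$ consists of three independent copies of $N_H$, then $\mathsf E\chi_t(x+\mathbf N)=e^{H\Lambda(t)}\chi_t(x)$.*

*Proof.* Differentiating the characteristic function gives $\rho_j\mathsf E[N_He^{it_jN_H}]=He^{H\lambda(t_j)}$. The two extra terms in $\mathsf EJ_t(x+\mathbf N)$ therefore cancel. The same holds with $x_1$ and $x_2$ exchanged. ∎

We next pair each frequency $t$ with nearby frequencies that have the same value of $\Lambda$. Let $\Phi_c$ be the local flow of the vector field
$$V=\nabla\Re\Lambda\times\nabla\Im\Lambda,$$
so that $\Lambda(\Phi_c(t))=\Lambda(t)$. The following lemma is the only place where asymmetry is used.

**Lemma 5.** *Let the family be asymmetric, let $\epsilon>0$ be sufficiently small, and put $p=(\epsilon,-\epsilon,0)$. For every smooth $a$ supported sufficiently near $(p,0)\in\mathbb R^4$,*
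$$\Big|\iint e^{i(t\cdot x+\Phi_c(t)\cdot y)}a(t,c)\,dt\,dc\Big|\le\frac{C_a}{1+|w|}.$$

*Proof.* Since $\lambda'(r)=i-r+O(r^2)$, each component of $V(p)$ has the form $p_j-p_l+O(\epsilon^2)$ with $j\ne l$. All three components are therefore nonzero. The analytic function $\Im\lambda''$ is not identically zero, so $\lambda''(\epsilon)$ is not real for small $\epsilon>0$. On the other hand, $\lambda''(0)=-1$.

We apply Lemma 1 to $\varphi=t\cdot x+\Phi_c(t)\cdot y$ with $|w|=1$. Its gradient at $(p,0)$ is $(x+y,\ V(p)\cdot y)$. Suppose this vanishes. Then $y\ne0$ and $y\perp V(p)$, so $y=\nabla f(p)$, where $f=\Re(\vartheta\Lambda)$ for some complex $\vartheta\ne0$.

Differentiating the identity $V\cdot\nabla f=0$ gives
$$\partial_{t_j}\partial_c\varphi(p,0)=\partial_jV(p)\cdot y=-V_j(p)\,\Re\big(\vartheta\lambda''(p_j)\big).$$
This cannot vanish for both $j=1$ and $j=3$, because $\lambda''(\epsilon)$ and $\lambda''(0)$ are linearly independent over $\mathbb R$. The second derivatives in $t$ vanish at $c=0$. The Hessian therefore has rank two. ∎

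**Theorem 1.** *Let the family be asymmetric. For every sufficiently small $\epsilon>0$ there is a smooth function $\psi_\epsilon:\mathbb R^6\to\mathbb R$ with the following properties.*

1. *It is bounded, and $\psi_\epsilon(x,y)=-\psi_\epsilon(y,x)$.*
2. *If $\mathbf D,\mathbf D'$ are independent, identically distributed vectors in $\mathbb R^3$, independent of $\mathbf N$, then $\mathsf E\psi_\epsilon(\mathbf D+\mathbf N,\mathbf D')=0$ for every $H$.*
3. *With $C$ independent of $\epsilon$,*
$$|\nabla\psi_\epsilon(w)|\le C(1+|w|),\qquad |\partial^\beta(\psi_\epsilon-\psi_0)(w)|\le C\epsilon(1+|w|)^3\quad(|\beta|\le3).$$

*Proof.* Choose a smooth probability density $a$ as in Lemma 5. Make its support so small that $t$ and $t'=\Phi_c(t)$ lie within $\epsilon/2$ of $p$. Define
$$\psi_\epsilon(x,y)=\Re\iint\big\{\chi_t(x)e^{it'\cdot y}-\chi_t(y)e^{it'\cdot x}\big\}\,a(t,c)\,dt\,dc. \tag{3}$$

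(1) Antisymmetry is clear. The integral is a finite sum of terms, each a coordinate of $w$ times an integral of the type in Lemma 5, evaluated at a permutation of $w$. Each term is bounded.

(2) Replace $x$ by $x+\mathbf N$ and take expectations. By Lemma 4 the first term in braces is multiplied by $e^{H\Lambda(t)}$, and the second is multiplied by $e^{H\Lambda(t')}$. These factors are equal. Hence $(x,y)\mapsto\mathsf E\psi_\epsilon(x+\mathbf N,y)$ is bounded and antisymmetric, and it has mean zero at $(\mathbf D,\mathbf D')$.

(3) Put $\Sigma=x_1+x_2$, $\Delta=x_1-x_2$ and $b=(t_1-t_2)/2\in[\epsilon/2,3\epsilon/2]$. Expanding the definition gives
$$\chi_t(x)=\frac12\Big\{\frac{i(\rho_1-\rho_2)}{t_1-t_2}\,\Sigma\cos b\Delta-\frac{\rho_1+\rho_2}{2}\,\Delta\frac{\sin b\Delta}{b}\Big\}e^{i(t_1+t_2)\Sigma/2+it_3x_3}.$$
Since $i/\lambda'(r)$ is analytic with expansion $1-ir+O(r^2)$, both coefficients involving $\rho_1,\rho_2$ are $1+O(\epsilon)$. All frequencies are $O(\epsilon)$, and $|\sin b\Delta|/b\le\min(|\Delta|,2/\epsilon)$. This proves the gradient bound.

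Finally write $\sin(b\Delta)/b=\Delta\int_0^1\cos(rb\Delta)\,dr$. Then $\chi_t(x)e^{it'\cdot y}$ is obtained by multiplying each of the two terms of $\chi_0$ by a constant $1+O(\epsilon)$ and by an average of exponentials $e^{i\tau\cdot w}$ with $|\tau|=O(\epsilon)$. Such an average differs from one by $O(\epsilon|w|)$, and its derivatives of orders one to three are $O(\epsilon)$. The second bound follows. ∎

# Chapter 3. Exact Confidence Sets for the Conversion Gain

## 3.1 Noise model

Fix a signal family and $\alpha\in(0,1)$. We observe
$$X_i=D_i+N_i/g\quad(i\le n_1),\qquad Y_j=D'_j\quad(j\le n_2).$$
All variables on the right are independent. The dark noises have a common law $F$, and each $N_i$ has the law of $N_H$. The law $F$, the illumination level $H>0$ and the gain $g>0$ are unknown.

A randomized confidence set $\mathscr C$ is *exact* if $\mathsf P(g\in\mathscr C)=1-\alpha$ for all $F,H,g$. A test of a given gain is *exact* if it rejects with probability $\alpha$ at that gain for all $F,H$.

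Call $F$ *regular* if it has a finite fourth moment and at least three support points. For such $F$ put
$$v_1(\gamma)=\mathsf{Var}\{X_1-\gamma(X_1-\mathsf EX_1)^2\},$$
and define $v_2$ likewise from $Y_1$. Our benchmark is the Fieller set [15] for (1), computed with the true asymptotic standard deviation:
$$s^2(\gamma)=\frac{v_1(\gamma)}{n_1}+\frac{v_2(\gamma)}{n_2},\qquad W(\gamma)=\frac{\bar P-\gamma\hat P}{s(\gamma)},\qquad \mathscr F(r)=\{\gamma>0:|W(\gamma)|\le r\}.$$
Let $z_\alpha$ be the upper $\alpha/2$ standard normal quantile, and let $n=\min(n_1,n_2)$.

**Definition 3.** Confidence sets $\mathscr C$ *match photon transfer* if, for every regular $F$, all $g,H_0,\delta>0$ and every compact interval $I\subset(0,\infty)$,
$$\inf_{0<H\le H_0}\mathsf P\big\{\mathscr F(z_\alpha-\delta)\cap I\subset\mathscr C\cap I\subset\mathscr F(z_\alpha+\delta)\big\}\to1\qquad(n\to\infty).$$

The uniformity in $H$ covers the low-illumination regime of [1], in which $H$ is of order $n^{-1/2}$ and $G$ is not consistent.

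## 3.2 Symmetric signals

Fix a nondegenerate normal law $F_0$ and a number $\delta_0>0$, as small as we please. Call $F$ *nearly normal* if $F=F_0*Q$, where $Q$ is finitely supported in $[-\delta_0,\delta_0]$.

**Lemma 6.** *Let $g=1$, and suppose a test $\phi$ rejects with probability $\alpha$ for all $H$ and all nearly normal $F$. Let $\mathcal A$ consist of the $n_1$-element subsets of $\{1,\dots,d\}$, where $d=n_1+n_2$. Let $A$ be a random variable for which the functions $q_S(t)=\prod_{j\in S}\mathsf Ee^{it_jA}$ are compatible. If independent copies of $A$ are added to the signals, the rejection probability is still $\alpha$ for every $H$ and every $F$ with a density.*

*Proof.* Averaging over permutations, we may assume that $\phi$ is symmetric within each sample. Put
$$u_S(w)=\phi(w_S,w_{S^c})-\alpha,\qquad u=\sum_Se^{H\lambda_S}[u_S].$$
The function $u$ is symmetric in all $d$ coordinates, and
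$$|\mathcal A|\,(\mathsf E\phi-\alpha)=\int u\,dF^{\otimes d}. \tag{4}$$

Let $u^*(w)=\int u(w+v)\,F_0^{\otimes d}(dv)$, and take $Q=\sum_{j\le d}p_j\delta_{w_j}$ with $|w_j|\le\delta_0$. By (4), the homogeneous polynomial $\int u^*dQ^{\otimes d}$ in the weights $p_j$ vanishes on the simplex, and hence identically. Its coefficient of $p_1\cdots p_d$ is $d!\,u^*(w)$.

Thus the real-analytic function $u^*$ vanishes on a cube, and so everywhere. A normal characteristic function has no zeros, so $u=0$. This holds for all $H$, and Lemma 2 gives $\sum_S(q_Se^{H\lambda_S})[u_S]=0$. Integrating against $F^{\otimes d}$ as in (4) proves the claim. ∎

**Theorem 2.** *Let the family be symmetric. Suppose a test rejects with probability $\alpha$ at gain $g$ for all $H$ and all nearly normal $F$. Then it rejects with probability $\alpha$ for every signal $N_H/g+c$, $c\in\mathbb R$, and every $F$ with a density.*

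*In particular, for the normal family every exact confidence set satisfies*
$$\mathsf P(\gamma\in\mathscr C)=1-\alpha\qquad\text{for all }\gamma>0,$$
*whatever the true gain and illumination level, provided $F$ has a density.*

*Proof.* Rescale to $g=1$ and apply Lemmas 6 and 3(1) with $A$ constant. For the second claim, apply the first to the test that rejects when $\gamma\notin\mathscr C$. Every nondegenerate normal law is the law of $N_{H'}/\gamma+c$ for some $H'$ and $c$. ∎

**Remark 1.** Unlike the Bahadur–Savage obstruction [16], this one disappears if conservative coverage is allowed. For the normal family, retain each $\gamma$ for which some $(F,H)$ puts both distribution functions inside their Kolmogorov bands of level $1-\alpha/2$. The coverage is at least $1-\alpha$. Along any sequence of retained models both laws converge weakly to the true ones. The ratio of their characteristic functions then converges uniformly near zero, which forces $\gamma\to g$.

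## 3.3 The required number of frames

**Theorem 3.** *Consider exact tests of a gain $g$ for the Poisson family.*

1. *Suppose $\min(n_1,n_2)\le2$ and $F$ has a density. Every exact test has power $\alpha$ against every signal $(N_H-N'_c)/g$, where $N_H$ and $N'_c$ are independent Poisson variables. The ratio $\mu_{\mathrm p}/\sigma^2_{\mathrm p}=g(H-c)/(H+c)$ of such signals takes every value in $(-g,g)$.*
2. *Suppose $\min(n_1,n_2)\ge3$. Given any dark law and any signal law with finite variances and $\mu_{\mathrm p}\ne g\sigma_{\mathrm p}^2$, some exact test has power greater than $\alpha$ against them.*

*Proof.* (1) Any two sets in $\mathcal A$ satisfy $|S\setminus S'|\le\min(n_1,n_2)$. Apply Lemmas 6 and 3(2) with $A=-N'_c$.

(2) Let $Z=(X_1,X_2,X_3,Y_1,Y_2,Y_3)$. By Theorem 1, $\alpha+c'\psi_\epsilon(gZ)$ is an exact test when $|c'|$ is small. Since $\psi_\epsilon(0)=0$, the gradient bound gives $|\psi_\epsilon(w)|\le C(1+|w|)^2$. Under the alternative, dominated convergence therefore gives
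$$\mathsf E\psi_\epsilon(gZ)\to g(\mu_{\mathrm p}-g\sigma_{\mathrm p}^2)\ne0\qquad(\epsilon\to0).$$
Take $\epsilon$ small and give $c'$ the sign of this limit. ∎

**Remark 2.** There is a simpler exact test for Poisson signals. Since $gX$ and $gY$ have the same law modulo one, their fractional parts can be compared by a permutation test. With normal dark noise, however, those parts are within $O(e^{-2\pi^2(\sigma_{\mathrm d}g)^2})$ of uniform whatever the signal. For the sensor in [1], where $\sigma_{\mathrm d}g\approx14$, such a test is useless. The kernel (3) uses only frequencies near zero.

## 3.4 The confidence set $\mathscr C$

From now on the family is asymmetric, except in Corollary 1. The next lemma turns bounded variables with mean zero into an exact test.

**Lemma 7.** *For every sufficiently small $\eta>0$ there is an integer $M_\eta$ with the following property. Append $M_\eta$ independent fair signs to any finite list of numbers in $[-1,1]$, and call the combined list $(\xi_i)$. There is a function $\phi(\xi)\in[0,1]$ such that:*

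1. *$\mathsf E\phi(\xi)=\alpha$ whenever the $\xi_i$ are independent with mean zero;*
2. *with $R=\sum\xi_i/(\sum\xi_i^2)^{1/2}$, we have $\phi\le\eta$ if $|R|\le z_\alpha-\eta$, and $\phi\ge1-\eta$ if $|R|\ge z_\alpha+\eta$.*

*Proof.* See the Appendix. ∎

Let $n\ge3$ and $B_\epsilon=1+\sup|\psi_\epsilon|$. Choose $\epsilon=\epsilon_n\to0$ and $\eta=\eta_n\to0$ so slowly that
$$M_\eta B_\epsilon^2=o(n^{1/3}). \tag{5}$$
These choices depend only on $n$, $\alpha$ and the signal family.

Split the data into $m=\lfloor(n/3)^{2/3}\rfloor$ blocks. Each block has $k_1=\lfloor n_1/m\rfloor\ge3$ illuminated frames and $k_2=\lfloor n_2/m\rfloor\ge3$ dark frames, and leftover frames are discarded. Let $\Psi_j(\gamma)$ be the average of $\psi_\epsilon(\gamma x,\gamma y)$ over all ordered triples $x$ of distinct illuminated frames and $y$ of distinct dark frames in block $j$.

Apply Lemma 7 to the list $\Psi_j(\gamma)/B_\epsilon$, using the same signs for every $\gamma$. Call the resulting quantities $\phi_\gamma$ and $R(\gamma)$. With one independent uniform variable $U$ on $(0,1)$, define
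$$\mathscr C=\{\gamma>0:\phi_\gamma<U\}.$$

**Theorem 4.** *For all $n_1,n_2\ge3$ the set $\mathscr C$ is exact. No moment or continuity condition on $F$ is required.*

*Proof.* By Theorem 1, the variables $\Psi_j(g)/B_\epsilon$ are independent, lie in $[-1,1]$ and have mean zero. Hence $\mathsf P(g\notin\mathscr C)=\mathsf E\phi_g=\alpha$. ∎

**Remark 3.** The same proof allows $F$ and $H$ to drift arbitrarily from one block to the next. Some randomization is unavoidable. In the Poisson case, taking $F$ to be a point mass at zero and letting $H\to0$ forces any exact test to equal $\alpha$ on the zero sample.

## 3.5 Asymptotic properties

**Theorem 5.** *The sets $\mathscr C$ match photon transfer.*

*Proof.* By scaling we may take $g=1$, and we enlarge $I$ to contain $1$. All error terms below refer to suprema over $\gamma\in I$ and are uniform in $0<H\le H_0$.

The moments of $N_H$ are polynomials in $H$ with no constant term. Consequently $|Z|^4$ is uniformly integrable, where $Z=(X_1,X_2,X_3,Y_1,Y_2,Y_3)$. The functions $v_1,v_2$ are continuous on $I\times[0,H_0]$. They are positive there, because a quadratic cannot be constant on three points. Hence
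$$\sigma(\gamma):=\gamma s(\gamma)\asymp n^{-1/2}.$$
Put $k=\min(k_1,k_2)$, $e=\psi_\epsilon-\psi_0$ and $f_\gamma(w)=\partial_\gamma\{e(\gamma w)\}$. Note that $m,k\to\infty$ and $mk_i\sim n_i$.

*Step 1: the mean.* Let
$$\mu(\gamma)=\mathsf E\psi_0(\gamma Z)=\gamma(1-\gamma)H,\qquad \mu_n(\gamma)=\mathsf E\Psi_j(\gamma).$$
The function $f_\gamma$ is antisymmetric, so it has mean zero at six dark noises. By Theorem 1(3), its first and second derivatives are bounded by $C\epsilon(1+|w|)^4$.

Expand $f_\gamma(Z)$ to first order in the three signals, with a second-order remainder. Since $\mathsf EN_H$, $\mathsf EN_H^2$ and $\mathsf EN_H^6$ are $O(H)$, we obtain
$$\partial_\gamma(\mu_n-\mu)=\mathsf Ef_\gamma(Z)=O(\epsilon H).$$
Both means vanish at $\gamma=1$. Integrating from there gives
$$\mu_n=\mu\,(1+O(\epsilon)). \tag{6}$$

*Step 2: the fluctuations.* Take the mean over block $j$ of the centered variables $X_i-\gamma(X_i-\mathsf EX_i)^2$, subtract the corresponding dark mean, and multiply by $\gamma$. Call the result $L_j(\gamma)$. The remainders $E_j=\Psi_j-\mu_n-L_j$ are independent and centered. We claim that
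$$\mathsf E\{E_j^2+(\partial_\gamma E_j)^2\}=o(1/k). \tag{7}$$

The block average of $\psi_0(\gamma\,\cdot)$ is $\gamma(\bar P-\gamma\hat P)$ computed on that block. It differs from $\mu+L_j$ by $\gamma^2$ times a centered variable of variance $O(k^{-2})$, which comes from the cross terms in the sample variances.

For the contribution of $e$, Theorem 1(3) gives
$$|e(\gamma w)|+|f_\gamma(w)|\le C(1+|w|)^2\min\{1,\epsilon(1+|w|)^2\}.$$
By uniform integrability, $e(\gamma Z)$ and $f_\gamma(Z)$ have second moments $o(1)$. A block average is an average, over permutations, of means of $\lfloor k/3\rfloor$ independent copies of the kernel [17, §5]. The variances of these two block averages are therefore $o(1/k)$, which proves (7).

Every continuously differentiable $A$ satisfies $\sup_IA^2\le C\int_I(A^2+A'^2)$. Applying this to each $E_j$ and to their mean gives
$$\frac1m\sum_jE_j=o_p(\sigma),\qquad \sum_jE_j^2=o_p(m^2\sigma^2). \tag{8}$$

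*Step 3: the linear terms.* Each $L_j$ is a linear combination of $\gamma$ and $\gamma^2$, so uniformity in $\gamma$ reduces to estimates for two coefficients. Let $\bar L=m^{-1}\sum_jL_j$. Since the discarded fraction of frames tends to zero, variance calculations give
$$\bar L=O_p(\sigma),\qquad W=(\mu+\bar L)/\sigma+o_p(1). \tag{9}$$

The squares of the coefficients of $\sqrt k\,L_j$ are uniformly integrable. To see this, split each summand into a centered bounded part and a centered part of uniformly small variance. The normalized sum of the bounded parts has a bounded fourth moment.

Since $\mathsf{Var}\,L_j\sim m\sigma^2$, the weak law of large numbers now yields
$$\sum_jL_j^2=m^2\sigma^2(1+o_p(1)). \tag{10}$$

*Step 4: comparison of $R$ and $W$.* Multiply the numerator and denominator of $R(\gamma)$ by $B_\epsilon/(m\sigma)$. Since $m\sigma\asymp n^{1/6}$, condition (5) shows that the appended signs contribute $o_p(1)$ to each.

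By (9), $\mu/\sigma=W+O_p(1)$. By (6), (8) and (9), the numerator is therefore $W+o_p(1)(1+|W|)$. By (8), (10) and the triangle inequality in $\ell^2$, the denominator is
$$1+o_p(1)+O\big(|\mu_n|/(\sigma\sqrt m)\big).$$
So for every $r>0$, with probability tending to one,
$$R=\frac{W+r_1}{1+r_2},\qquad |r_1|,|r_2|\le r(1+|W|)\quad\text{throughout }I.$$

Take $r$ small in terms of $\delta$. Then $|W|\le z_\alpha-\delta$ implies $|R|\le z_\alpha-\delta/2$. In the other direction,
$$|R|\ge\frac{(1-r)|W|-r}{1+r+r|W|},$$
and the right side increases with $|W|$. Thus $|W|\ge z_\alpha+\delta$ implies $|R|\ge z_\alpha+\delta/2$.

Once $\eta<\delta/2$, Lemma 7(2) gives both inclusions of Definition 3 provided $\eta<U<1-\eta$. This last event has probability tending to one. ∎

**Corollary 1 (Dichotomy).** *Exact confidence sets that match photon transfer exist if and only if the signal family is asymmetric.*

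*Proof.* Theorems 4 and 5 give sufficiency. Suppose such sets exist for a symmetric family, and take $F$ normal and $n_1=n_2=n$. Since $W(g)$ is asymptotically standard normal, the events $\{g\notin\mathscr C\}$ and $\{|W(g)|>z_\alpha\}$ differ with probability tending to zero.

Now add $n^{-1/2}$ to each illuminated frame. This amounts to shifting $n$ normal dark noises by $n^{-1/2}$, so the new laws are contiguous to the old ones. The two events therefore still agree asymptotically. The shift moves $W(g)$ by a fixed nonzero constant, so the second event has limiting probability greater than $\alpha$. By Theorem 2 the first has probability exactly $\alpha$, a contradiction. ∎

**Corollary 2 (Width).** *Fix $H$ and a regular $F$, let $g$ be interior to $I$, and put $\mathsf{acv}=s(g)/\mu_{\mathrm p}$. For $0<\delta<z_\alpha$, with probability tending to one, $\mathscr C\cap I$ contains the interval $G\pm(z_\alpha-\delta)g\,\mathsf{acv}$ and is contained in the interval $G\pm(z_\alpha+\delta)g\,\mathsf{acv}$. For a Poisson signal and normal dark noise of variance $\sigma_{\mathrm d}^2$,*
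$$\mathsf{acv}^2=\frac1{(1-\zeta)^2}\Big\{\frac2{n_1}+\frac{2\zeta^2}{n_2}+\frac{\zeta^2}{(\sigma_{\mathrm d}g)^2}\Big(\frac1{n_1}+\frac1{n_2}\Big)\Big\},\qquad \zeta=\frac{\sigma_{\mathrm d}^2}{\sigma_{\mathrm d}^2+\sigma_{\mathrm p}^2}.$$

*Proof.* We have $W(\gamma)=\hat P(G-\gamma)/s(\gamma)$, while $\hat P\to\sigma_{\mathrm p}^2$ and $G\to g$ in probability. Any $\gamma\in I$ with $W(\gamma)$ bounded therefore tends to $g$, and $s(\gamma)/s(g)\to1$. Theorem 5 gives the inclusions.

For the formula, work in electrons and put $v=(\sigma_{\mathrm d}g)^2$. All Poisson cumulants equal $H$, so $v_1=v+2(v+H)^2$ and $v_2=v+2v^2$. Substitute $H=v(1-\zeta)/\zeta$. ∎

The factor $(1-\zeta)^{-2}$ is the one that governs the optimal sample sizes in [1].

# Chapter 4. Conclusions

For a Poisson photon signal, the conversion gain has a confidence set whose coverage is exact for every dark-noise distribution. To first order it loses nothing against the Fieller set built from sample means and variances, even as the illumination tends to zero. The same holds for every asymmetric signal family and for no symmetric one. In particular, the normal approximation to the signal makes exact distribution-free inference about the gain impossible. In the Poisson case, three frames of each kind are necessary and sufficient for exact tests to detect every violation of the photon transfer relation.

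The construction has limits. The set is randomized and need not be an interval at finite sample sizes. Its size is controlled only asymptotically and on compact ranges of gains, and we have not optimized the constants in (5). We also do not claim that it is optimal among procedures that use more than two moments. A natural next problem is to find how many frames an exact procedure needs, as a function of the dark noise in electrons, before it approaches the width in Corollary 2.

# Chapter 5. Appendix

## A. Proof of Lemma 7

Choose a smooth even function $h:\mathbb R\to[0,1]$ with standard normal mean $\alpha$, equal to $0$ on $|r|\le z_\alpha-\eta$ and to $1$ on $|r|\ge z_\alpha+\eta$. A convex combination of smooth functions just below and just above $\mathbf 1\{|r|>z_\alpha\}$ will do. The function
$$f(r)=e^{r^2/2}\int_r^\infty(h(u)-\alpha)e^{-u^2/2}du$$
is odd and solves Stein's equation $rf(r)-f'(r)=h(r)-\alpha$. For $r\ge z_\alpha+\eta$ it equals $(1-\alpha)\int_0^\infty e^{-ru-u^2/2}du$. Hence $f$, $rf'$ and $f''$ are bounded.

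Put $\Gamma(s,v)=v^{-1/2}f(s/\sqrt v)$. Then $\partial_v\Gamma$ and $\partial_s^2\Gamma$ are $O(v^{-3/2})$ uniformly in $s$, with constants depending only on $\alpha$ and $\eta$. Let $T=\sum\xi_i$ and $Q=\sum\xi_i^2\ge M_\eta\ge2$, and define
$$\Theta=\sum_i\xi_i\,\Gamma(T-\xi_i,\ Q-\xi_i^2).$$
The factor multiplying $\xi_i$ is bounded and does not depend on $\xi_i$. So $\mathsf E\Theta=0$ for independent variables with mean zero.

Taylor's formula and $\sum|\xi_i|^3\le Q$ give the deterministic estimate
$$\Theta=T\,\Gamma(T,Q)-Q\,\partial_s\Gamma(T,Q)+O(Q^{-1/2})=h(R)-\alpha+O(M_\eta^{-1/2}).$$
Choose $M_\eta$ so that the error is at most $\tfrac\eta2\min(\alpha,1-\alpha)$, and set
$$\phi=\alpha+(1-\eta/2)\Theta.$$
Then $0\le\phi\le1$ and $|\phi-h(R)|\le\eta$, which proves both claims. ∎
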